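# Of order √N inhibitory neurons are necessary and sufficient to balance a dense, strongly coupled network of noisy binary neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Inhibitory feedback keeps the correlations in recurrent networks small. Theories of this effect take the numbers of excitatory and inhibitory cells to be comparable. Here we ask how few inhibitory cells would do. We consider $N$ excitatory binary neurons with logistic gain, constant drive, and dense random connections of strength $\propto N^{-1/2}$. They are controlled by $M\le N$ inhibitory binary neurons whose weights and gain functions may be chosen freely.

We prove that (1) a stationary state with inputs of order one can be achieved if and only if $M$ is at least of order $\sqrt N$. Suppose further that each inhibitory cell acts equally on all excitatory cells, and that the mean activities $m_E,m_I$ are not saturated. Then (2) for $1\ll M\ll\sqrt N$ the smallest achievable mean covariance between excitatory neurons is asymptotically
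$$\frac1{M^2}\left[\Big(\frac{m_E}{m_I}\Big)^2+\Big(\frac{1-m_E}{1-m_I}\Big)^2\right],$$
and (3) for $M=N^\nu$ and given $m_E$, the smallest variance of the excitatory population activity is $N^{-2\nu+o(1)}$ if $0<\nu<\frac12$, but $N^{-1-\nu+o(1)}$ if $\frac12<\nu\le1$.

The bounds are attained by inhibitory threshold neurons obeying Dale's law. Statement (2) also holds for excitatory neurons with a hard threshold, on finite time intervals, if the inhibitory circuit and the initial state do not depend on the excitatory connections.

## Author summary

A strongly connected group of excitatory neurons is unstable, and inhibitory neurons must correct its activity continually. Each inhibitory neuron can deliver only about one yes-or-no decision per time constant. We show in a standard model that this limits what a small inhibitory population can do, however it is wired. The number of inhibitory cells needed grows like the square root of the number of excitatory cells. With far fewer, the excitatory activity runs away between successive corrections. For inhibition that reaches all excitatory cells alike, we calculate the correlations this must cause.

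## 1 Introduction

In several cortical areas, recurrent excitation is strong enough to be unstable without inhibition [1]. In the balanced state of model networks, inhibition cancels this excitation and leaves each neuron with a net input of order one [2]. The theory of correlations in binary networks [3] was extended to this regime by Renart et al. [4], who found mean covariances of order $1/N$ despite dense connectivity. Tetzlaff et al. [5] traced the effect to negative feedback. Helias, Tetzlaff and Diesmann [6] showed that, at finite size, the correlation structure is largely set by fluctuations generated within the network. In their equations each population contributes a source term $a_\alpha/N_\alpha$, its single-neuron variance divided by its size.

The inhibitory population therefore has two roles in [6]. It provides the feedback that removes correlations, and it is a source of noise that grows as the population shrinks. How small can it be?

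Existing theories do not answer this question. The calculations in [4–8] expand around a weakly correlated state whose existence is the point at issue, and the rigorous limit theory in [9] concerns two large populations. Farkhooi and Stannat [10] showed that a single neuron with many targets can cause macroscopic fluctuations, but did not ask how far feedback could reduce them. Febbe et al. [11] optimize the inhibitory fraction of a rate network for a classification task. The closest neuronal result we know is due to Lynch, Musco and Parter [12], who relate the number of inhibitory neurons to the convergence time of winner-take-all circuits. Their excitatory outputs do not excite one another, and their goal is a frozen state.

Our lower bound borrows from control theory. The data-rate theorem states that stabilizing a linear system requires feedback whose information rate exceeds the rate of instability [13, 14]. Such results can be proved by counting the available control signals [15], and information rates also limit noise suppression in chemical networks [16]. These arguments do not apply directly here. The controlled system is a Markov chain on $2^N$ states with quenched disorder, and its population activity obeys no closed equation. Our main technical step is an escape estimate for this chain that holds from every state and under every time course of inhibition.

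In "Methods" we define the model, prove the escape estimate, and introduce the building block of our circuits. In "Results" we show that balance requires of order $\sqrt N$ inhibitory neurons. For unspecific inhibition, we then find the exact minimal covariance below this scale and show that the optimal exponent jumps when the scale is crossed. "Discussion" describes the limitations.

## 2 Methods

### 2.1 Binary networks with few inhibitory neurons

The excitatory and inhibitory states are $n\in\{0,1\}^N$ and $y\in\{0,1\}^M$, with $1\le M\le N$. As in [6], each neuron is updated at the events of its own Poisson clock, whose rate we set to one. An updated excitatory neuron takes the value $1$ with probability $f(h_i)$, where
$$h_i=\frac J{\sqrt N}\sum_jA_{ij}n_j-\sum_kg_{ik}y_k-\theta_i,\qquad g_{ik}\ge0.\tag1$$
The constant external drive is included in $\theta_i$. The rows of the $0$–$1$ matrix $A$ are independent and uniform among those with $pN$ ones. The parameters $p\in(0,1)$ and $J>0$ are fixed.

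Unless stated otherwise the gain is logistic, $f(h)=1/(1+e^{-h})$; any finite steepness can be absorbed into the weights. We also treat the hard threshold $f=H$, where $H(h)=1$ for $h\ge0$ and $H(h)=0$ otherwise.

An updated inhibitory neuron takes the value $1$ with probability $G_k(n,y)$, an arbitrary function of the whole state. We call $(g,\theta,G)$ a *circuit*. It may depend on $N$ and $A$. Let $n_E=N^{-1}\sum_in_i$ and $n_I=M^{-1}\sum_ky_k$.

- A circuit is *unspecific* if $g_{ik}=g_k$ and $\theta_i=\theta$. This idealizes the dense inhibition observed in cortex [17].
- A *threshold circuit* is an unspecific circuit with $G_k=H(b_kn_E-\sum_{l\ne k}g'_{kl}y_l-\theta'_k)$ and $b_k,g'_{kl}\ge0$.

Brackets $\langle\cdot\rangle$ denote the average in a stationary distribution, at fixed $A$. As in [6], let $c_{EE}=N^{-2}\sum_{i\ne j}\mathrm{Cov}(n_i,n_j)$ and $a_E=N^{-1}\sum_i\mathrm{Var}(n_i)$, so that
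$$r_{EE}:=\mathrm{Var}(n_E)=c_{EE}+\frac{a_E}N.\tag2$$
The susceptibility is $S=N^{-1}\sum_if'(h_i)$. With $\lambda=pJ\sqrt N$, the effective excitatory coupling is $w_{EE}=\lambda\langle S\rangle$. A sequence of stationary states is *balanced* if $\langle N^{-1}\sum_ih_i^2\rangle$ stays bounded as $N\to\infty$. By Chebyshev's inequality, $\langle S\rangle$ then stays bounded away from zero.

Throughout, $N$ is large and $c,C$ are positive constants independent of $N$, $M$ and the circuit. We assume that the operator norm satisfies
$$\|A-p\mathbf 1\mathbf 1^T\|\le C_0\sqrt N.\tag3$$
This holds with probability tending to one. Indeed, the entries of a row are negatively associated [18]. Treating positive and negative coefficients separately shows that $v^T(A-p\mathbf 1\mathbf 1^T)v'$ is sub-Gaussian, uniformly in unit vectors $v,v'$, and the usual net argument applies [19, §4.4].

For an unspecific circuit, $h_i=u+\xi_i$ with the common input
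$$u=\lambda n_E-\sum_kg_ky_k-\theta$$
and $\xi=JN^{-1/2}(A-p\mathbf 1\mathbf 1^T)n$. By (3),
$$\|\xi(n)\|_2^2\le CN,\qquad\|\xi(n)-\xi(n')\|_2^2\le C\|n-n'\|_1.\tag4$$
Put $\bar F=N^{-1}\sum_if(h_i)$. Chebyshev's inequality gives two properties, uniformly in $N$ and in the state:

- **(P1)** For either gain, $\bar F-H(u)\to0$ as $|u|\to\infty$.
- **(P2)** For the logistic gain, $S\ge c_R>0$ whenever $|u|\le R$.

We write $\mathcal L$ for the generator of the dynamics. The activity $n_E$ has drift $\mathcal Ln_E=\bar F-n_E$ and jumps by $\pm1/N$ at a total rate of at most $N$.

### 2.2 Escape from threshold in the absence of feedback

We first prescribe the inhibition in advance and show that the network cannot remain susceptible for long. Set $\varepsilon=N^{-9/20}$.

**Lemma 1.** *Replace $\sum_kg_{ik}y_k+\theta_i$ in (1) by arbitrary deterministic, piecewise constant functions of time. For every initial state and every $t\le\varepsilon$,*
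$$\mathbb P\Big(\sqrt N\int_0^tS\,ds\ge C\log N\Big)\le CN^{-1/16}.$$

*Proof.* We compare many slightly biased copies of the network. A copy that stays susceptible must separate from its neighbor, and there is room for only a few such separations.

*Ordered copies.* Let $L=\lceil N^{7/40}\rceil$ and $D_0=\varepsilon\sqrt N=N^{1/20}$. In copy $l\in\{0,\dots,L\}$, add $l\varepsilon$ to every input. All copies use the same initial state, the same clocks, and the same uniform random numbers to decide updates. Since $A\ge0$, they remain ordered: $n^0\le\dots\le n^L$. This is the standard coupling of attractive spin systems [20].

Let $\mathcal U$ be the event that at most $4N\varepsilon$ updates occur in $[0,t]$. Its complement has probability at most $1/N$.

*Growth of differences.* Fix $l<L$, and let $h_i$ and $S$ refer to copy $l$. Let $\Delta$ be the set of neurons on which copies $l$ and $l+1$ differ, and let $D=|\Delta|$. Their inputs differ by
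$$d_i=\varepsilon+JN^{-1/2}(A\mathbf 1_\Delta)_i.$$
By (3), $\|A\mathbf 1_\Delta-pD\mathbf 1\|_2^2\le C_0^2ND$. If $D\ge D_0$, then $(A\mathbf 1_\Delta)_i\ge pD/2$ for all but $CN/D_0$ indices. If $D<D_0$, we use $d_i\ge\varepsilon$. In both cases $d_i\ge c(D+D_0)/\sqrt N$ for all but $CN/D_0$ indices.

Since $|f''|\le f'$, we have $f(h+d)-f(h)\ge e^{-1}f'(h)\min(d,1)$. The rates $\Gamma_\pm$ at which $D$ jumps by $\pm1$ therefore satisfy
$$\Gamma_+\ge cN\Big(S-\frac C{D_0}\Big)_+\min\Big(1,\frac{D+D_0}{\sqrt N}\Big)-D,\qquad\Gamma_-\le2D.\tag5$$

Define
$$V(D)=\frac{e^{-D/\sqrt N}}{D+D_0},\qquad\omega=\frac1{D+D_0}+\frac1{\sqrt N}.$$
Then $V(D+1)\le(1-c\omega)V(D)$ and $V(D-1)\le(1+C\omega)V(D)$. The product of $\omega$ and the minimum in (5) is at least $N^{-1/2}$. Until the number of updates exceeds $4N\varepsilon$, we also have $\omega D\le1+4D_0\le1/\varepsilon$. As $\sqrt N/D_0=1/\varepsilon$, the drift of $V(D)$ up to that time is at most $-(c\sqrt NS-C/\varepsilon)V(D)$. Stopped at that time,
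$$Z_s=V(D_s)\exp\Big(c\sqrt N\int_0^sS\,ds'-Cs/\varepsilon\Big)$$
is thus a supermartingale with $Z_0\le1$.

Let $\mathcal B_l$ be the event that $\sqrt N\int_0^tS\,ds\ge C_1\log N$ in copy $l$. If $C_1$ is large, then $Z_t\ge N$ on $\mathcal B_l\cap\mathcal U\cap\{D_t\le\sqrt N\}$. This intersection has probability at most $1/N$.

*Few copies can separate.* The copies are ordered and differ only at updated neurons. On $\mathcal U$, the sum of $D_t$ over all $l$ is therefore at most $4N\varepsilon$, so at most $4D_0$ values of $l$ have $D_t>\sqrt N$. Hence
$$\frac1L\sum_{l<L}\mathbb P(\mathcal B_l)\le\frac2N+\frac{4D_0}L\le CN^{-1/8}.$$
Choose $l$ with $\mathbb P(\mathcal B_l)\le CN^{-1/8}$.

*Removing the bias.* Let $P_l$ be the law of the update times and outcomes in copy $l$. Each update multiplies the second moment of $dP_0/dP_l$ by at most
$$1+\sup_h\frac{(f(h+l\varepsilon)-f(h))^2}{f'(h+l\varepsilon)}\le1+C(L\varepsilon)^2.$$
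That second moment is thus at most $\exp(CN\varepsilon^3L^2)\le C$. By the Cauchy–Schwarz inequality, $P_0(\mathcal B)\le CP_l(\mathcal B)^{1/2}$ for every event $\mathcal B$. On a given path, removing the bias $l\varepsilon\le1$ changes $S$ by at most a factor $e$. The lemma follows with threshold $eC_1\log N$. ∎

### 2.3 Closing the feedback loop

**Lemma 2.** *Let $t=\min\big(\varepsilon,\frac{\log N}{32M}\big)$. For every circuit and every initial state,*
$$\frac1t\,\mathbb E\int_0^tS\,ds\le C\Big(\frac M{\sqrt N}+N^{-1/32}\Big).$$

*Proof.* Condition on the inhibitory clocks, and suppose they ring $j$ times in $[0,t]$. The path of $y$ is then one of at most $2^j$ possibilities. Run the excitatory network under each of them, always with the same excitatory clocks and random numbers. The true trajectory is one of these runs, whatever the functions $G_k$ are.

Since $\mathbb E\,2^j=e^{Mt}\le N^{1/32}$, Lemma 1 and a union bound give $\sqrt N\int_0^tS\,ds\le C\log N$ outside an event of probability $CN^{-1/32}$. On that event we use $S\le\frac14$. ∎

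### 2.4 Hard thresholds

With $f=H$, a finite network may possess fixed points, whose covariances vanish. We therefore average over a finite time.

**Setting (H).** The gain is $H$ and the circuit is unspecific. Neither the circuit nor the law of the initial state depends on $A$. For some fixed $\eta>0$, $n_E(0)\le1-\eta$ with probability tending to one. Brackets, variances and covariances refer to the dynamics at fixed $A$, observed at a uniformly random time in a fixed interval $[0,T]$.

Let $\chi_R$ be the indicator of $\{|u|\le R,\ 1/R\le n_E\le1-1/R\}$.

**Lemma 3.** *In setting (H), let $M=o(\sqrt N)$. There are sets of matrices $A$, of probability tending to one, on which $\langle\chi_R\rangle\to0$ uniformly for every fixed $R$.*

*Proof.* We apply the preceding two proofs to $\chi_R$ in place of $S$, now also averaging over $A$. Constants may depend on $R,T,\eta$.

Call an excitatory neuron *fresh* if it has not been updated since time $0$. Its row of $A$ has never been used. Conditionally on the history and on the rows already used, the fresh rows therefore have their original distribution. With probability tending to one, at least $cN$ neurons are fresh and inactive throughout $[0,T]$. Cover $[0,T]$ by consecutive windows of the length used in Lemma 2. Condition on the history up to the start of a window at which this many fresh inactive neurons remain.

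Define the bias differently. Give each neuron $L$ extra clocks of rate $\varepsilon$, whose rings also count as updates. When one of the first $l$ of them rings, copy $l$ replaces $n_i$ by $\max(n_i,H(h_i))$. The copies remain ordered. Upward rates in copy $l$ are multiplied by $1+l\varepsilon$, so for every $A$ the likelihood ratio of the paths has second moment at most $\exp(N\varepsilon(L\varepsilon)^2)\le C$. Also $\Gamma_-\le2D$.

It remains to check the first bound in (5), up to the time when the number of updates exceeds $4N\varepsilon$. Suppose $\chi_R=1$ in copy $l$. The number of active inputs of a fresh neuron is hypergeometric with variance of order $N$. By the Berry–Esseen theorem for sampling without replacement [21], its distribution function is within $CN^{-1/2}$ of the Gaussian one. With $\Phi$ the standard normal distribution function,
$$\mathbb P(h_i\ge0)=\Phi\Big(\frac u{J\sqrt{p(1-p)n_E(1-n_E)}}\Big)+O(N^{-1/2}).$$
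In copy $l+1$, $u$ is larger by $pJD/\sqrt N$ and $n_E$ by $D/N$.

If $D_0\le D\le\sqrt N$, an ordinary update of a fresh neuron thus creates a difference with probability at least $cD/\sqrt N$. For larger $D$ this probability is at least $c$, by monotonicity. If $D<D_0$, the $(l+1)$-st extra clocks of the fresh inactive neurons create differences at rate at least $cN\varepsilon$. In all cases
$$\Gamma_+\ge cN\chi_R\min\big(1,(D+D_0)/\sqrt N\big).$$

The remaining steps of Lemmas 1 and 2 are unchanged, and give $\mathbb E_A\langle\chi_R\rangle\to0$. Markov's inequality, applied with $R$ growing sufficiently slowly, completes the proof. ∎

### 2.5 Pools of mutually inhibiting neurons

Our circuits use the $k$-winners-take-all motif [22]. A *pool* consists of $P$ inhibitory neurons with
$$G_j=H\Big(\varphi-\sum_{l\ne j}y_l\Big),$$
where the sum runs over the pool and $\varphi$ is an increasing affine function of $n_E$. Let $Y$ be the number of active neurons in the pool. Its only transitions are
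$$Y\to Y+1\ \text{ at rate }P-Y\ \text{ if }Y\le\varphi,\qquad Y\to Y-1\ \text{ at rate }Y\ \text{ if }Y>\varphi+1.\tag6$$

A *relay* with set point $x$ is a pool with $\varphi=k+(n_E-x)/4$, where $0\le k<P$ is an integer and $|n_E-x|\le3$. In a stationary state $Y\in\{k,k+1\}$. The bit $Y-k$ is reset to $H(n_E-x)$ at rate $P-k$ when it is $0$, and at rate $k+1$ when it is $1$. For $P=2k+1$, the relay acts like one threshold neuron that is $k+1$ times faster than its members.

### 2.6 A variance inequality

**Lemma 4.** *Let $\mu$ be a probability measure on $\mathbb R$ with finite variance, and let $\alpha_\pm\ge0$. Suppose that, for every $d>0$, $\mu$ dominates $e^{-\alpha_+d}$ times its translate by $+d$, and $e^{-\alpha_-d}$ times its translate by $-d$. Then $\alpha_\pm>0$ and $\mathrm{Var}(\mu)\ge\alpha_+^{-2}+\alpha_-^{-2}$.*

*Proof.* Convolution with an arbitrarily narrow Gaussian preserves the hypotheses. We may thus assume a positive continuous density $q$ for which $e^{\alpha_+z}q(z)$ is nondecreasing and $e^{-\alpha_-z}q(z)$ is nonincreasing. Integrability forces $\alpha_\pm>0$.

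Let $q_0$ be the density proportional to $e^{-\alpha_+(z-z_0)}$ for $z\ge z_0$ and to $e^{\alpha_-(z-z_0)}$ for $z<z_0$. Its variance is $\alpha_+^{-2}+\alpha_-^{-2}$. Choose $z_0$ so that $q$ and $q_0$ have the same mean, and assume $q\ne q_0$.

The ratio $q/q_0$ is nonincreasing to the left of $z_0$ and nondecreasing to its right. Hence $\{q<q_0\}$ is an interval $(z_1,z_2)$. It is bounded, because a single change of sign would make the means differ. The difference of the variances equals $\int(z-z_1)(z-z_2)(q-q_0)\,dz$, which is nonnegative. ∎

## 3 Results

### 3.1 Balance requires of order √N inhibitory neurons

**Theorem 1.** *Assume (3) and the logistic gain.*

*(a) For every circuit and every stationary state,*
$$\langle S\rangle\le C\big(M/\sqrt N+N^{-1/32}\big).$$

*(b) For every $m\in(0,1)$ and $1\le M\le N$ there is a threshold circuit of identical inhibitory neurons whose stationary states satisfy*
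$$\langle(n_E-m)^2\rangle\le\frac C{M^2},\qquad\Big\langle\frac1N\sum_ih_i^2\Big\rangle\le C\Big(1+\frac N{M^2}\Big),$$
*with $C$ depending on $m$. This part also holds for $f=H$.*

*Consequently, for the logistic gain, a balanced sequence of stationary states can be achieved if and only if $\liminf M/\sqrt N>0$.*

*Proof.* Part (a) is Lemma 2, averaged over the stationary state.

For (b), put $z=M(n_E-m)$ and use a single pool with $\varphi=M/2+z/8\in[3M/8,5M/8]$. Let $d=Y-\varphi$. By (6), whenever $|d|>1$, inhibitory updates move $d$ one step towards zero at rate at least $3M/8$. Excitatory updates move it by $M/(8N)$ at rate at most $N$. Taylor's formula gives
$$\mathcal L|d|^3\le-\tfrac34Md^2+CM(1+|d|).$$
The left side has stationary mean zero, so $\langle d^2\rangle\le C$.

Choose $g_k=g=1+16\lambda/M$ and $\theta=\lambda m-gM/2$. Then
$$u=-\Big(\frac g8-\frac\lambda M\Big)z-gd,\qquad\frac g{16}\le\frac g8-\frac\lambda M\le\frac g8.$$
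By (P1), there is $R$ such that $\bar F\le m/2$ for $u\le-R$ and $\bar F\ge(1+m)/2$ for $u\ge R$. Thus $\mathrm{sign}(z)(\bar F-n_E)\le-c$ whenever $|z|\ge16(R+|d|)$. Since $z$ jumps by $M/N\le1$,
$$\mathcal L|z|^3\le M\big[-cz^2+C(R+|d|)^2+C(1+|z|)\big].$$
It follows that $\langle z^2\rangle\le C$ and $\langle u^2\rangle\le Cg^2$. Together with (4), this proves (b).

The last assertion follows because $\langle S\rangle\ge c$ in a balanced sequence. ∎

By (2), the circuit in (b) has $|c_{EE}|=O(1/N)$ as soon as $M\ge c\sqrt N$. For $M\gg\sqrt N$ it has
$$c_{EE}=-\frac{a_E}N+o(1/N),$$
the smallest value that (2) allows. A vanishing fraction of inhibitory cells thus decorrelates the excitatory cells optimally, to leading order.

For $M=o(\sqrt N)$, the cancellation of input correlations described in [4, 6] fails in every unspecific circuit with $\langle n_E\rangle\to m\in(0,1)$. Part (a) and (P2) give $|u|\to\infty$ in probability. Since $\langle\bar F\rangle=\langle n_E\rangle$, (P1) shows that both signs of $u$ keep positive probability. Hence $\mathrm{Var}(u)\to\infty$. By (4), the ratio of the mean input covariance to the mean input variance then tends to one.

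### 3.2 Minimal correlations with fewer inhibitory neurons

Below the critical scale, the excitatory population is almost always rising or falling at full speed. A rise can be stopped only by an inactive inhibitory neuron, and a fall only by an active one. The waiting times for these two events determine the minimal covariance. Define
$$\kappa(m_E,m_I)=\Big(\frac{m_E}{m_I}\Big)^2+\Big(\frac{1-m_E}{1-m_I}\Big)^2,$$
with $\kappa=\infty$ for $m_I\in\{0,1\}$.

**Theorem 2.** *Let $M\to\infty$ with $M=o(\sqrt N)$, and assume (3). Consider either stationary states for the logistic gain, or setting (H) with $A$ in the sets of Lemma 3.*

*(a) Every sequence of unspecific circuits with $\langle n_E\rangle\to m_E\in(0,1)$ and $\langle n_I\rangle\to m_I$ satisfies*
$$\liminf M^2c_{EE}\ge\kappa(m_E,m_I).$$

*(b) For all $m_E,m_I\in(0,1)$ there are threshold circuits (with suitable initial laws in setting (H)) that have these limiting activities and satisfy $M^2c_{EE}\to\kappa(m_E,m_I)$.*

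*Proof.* Since $M^2a_E/N\to0$, we may replace $c_{EE}$ by $r_{EE}$. Write $v_+=1-m_E$ and $v_-=m_E$.

(a) We may pass to a subsequence on which $M^2r_{EE}$ converges to its lower limit, and assume that this limit is finite. Put
$$z=M(n_E-\langle n_E\rangle),\qquad\rho=n_I,\qquad\sigma=\mathrm{sign}(u).$$
Along a further subsequence, $(z,\rho,\sigma)$ converges in law. We write $\mathbf E$ for expectation under the limit. Let $\mu$ be the limiting conditional law of $z$ given $\rho$, and split it as $\mu=\mu_++\mu_-$ according to $\sigma$.

In probability, $n_E\to m_E$. Also $|u|\to\infty$ in probability, by Theorem 1(a) and (P2), or by Lemma 3.

*Upward and downward fluxes agree.* For smooth, compactly supported $\phi$ and $\psi$,
$$\mathcal L[\phi(z)\psi(\rho)]=M\phi'(z)\psi(\rho)(\bar F-n_E)+O(1).$$
The average of the left side is zero in a stationary state and $O(1/T)$ in setting (H). Dividing by $M$ and using (P1) gives
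$$\mathbf E\big[\phi'(z)\psi(\rho)(v_+1_{\sigma=+}-v_-1_{\sigma=-})\big]=0.$$
For almost every $\rho$, the finite signed measure $v_+\mu_+-v_-\mu_-$ has zero derivative, and so vanishes. Therefore
$$\mu_+=v_-\mu,\qquad\mu_-=v_+\mu.\tag7$$

*A run continues until a suitable inhibitory neuron is updated.* Fix $s>0$, and start from any sequence of states with bounded $z$ and $u\to+\infty$. With probability $e^{-(1-\rho)s}$, none of the initially inactive inhibitory neurons is updated in $[0,s/M]$. On this event the inhibition never exceeds its initial value, so
$$u(t)\ge u(0)+\lambda\big(n_E(t)-n_E(0)\big).\tag8$$

The martingale part of $n_E$ has variance at most $s/(NM)$ on this interval. By Doob's inequality, its supremum is $o(1/\lambda)$ in probability, and hence also $o(1/M)$. As long as $u\ge u(0)-1$, the drift of $n_E$ is $v_++o(1)>0$ by (P1). Outside an event of vanishing probability, (8) therefore prevents $u$ from falling below $u(0)-1$. During the run, $z$ grows by $v_+s+o(1)$, $\rho$ changes by $o(1)$, and $\sigma$ stays positive.

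A time shift by $s/M$ leaves a stationary law unchanged. In setting (H) it changes the law by at most $s/(MT)$ in total variation. For continuous, compactly supported $\phi\ge0$ we obtain
$$\mathbf E[\phi(z,\rho)1_{\sigma=+}]\ge\mathbf E\big[e^{-(1-\rho)s}\phi(z+v_+s,\rho)1_{\sigma=+}\big].$$
The same argument, applied to $u\to-\infty$ and the initially active inhibitory neurons, gives
$$\mathbf E[\phi(z,\rho)1_{\sigma=-}]\ge\mathbf E\big[e^{-\rho s}\phi(z-v_-s,\rho)1_{\sigma=-}\big].$$

By (7), for almost every $\rho$ the measure $\mu$ satisfies the hypotheses of Lemma 4 with $\alpha_+=(1-\rho)/v_+$ and $\alpha_-=\rho/v_-$. (It suffices to test countably many $\phi$ and $s$.) Since $\kappa$ is convex in its second argument,
$$\lim M^2r_{EE}\ge\mathbf Ez^2\ge\mathbf E\,\kappa(m_E,\rho)\ge\kappa(m_E,m_I).$$

(b) Use one relay with $P=M$, $k=\lfloor m_IM\rfloor$ and set point $m_E$. Give all inhibitory neurons the same weight $g$, and set $\theta=-g(k+\frac12)$. Then $\langle n_I\rangle\to m_I$.

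First let $f=H$ and $g>2\lambda$. Every excitatory update yields $1$ when $Y=k$ and $0$ when $Y=k+1$. Thus $(j,Y)$, with $j=Nn_E$, is a Markov chain. Write $\pi_+(j)$ and $\pi_-(j)$ for its stationary probabilities at $Y=k$ and $Y=k+1$, and let $j_*=\lceil Nm_E\rceil$. Stationarity gives
$$\frac{\pi_+(j)}{\pi_+(j-1)}=\frac{N-j+1}{N-j+M-k}\quad(j\ge j_*),\qquad\frac{\pi_-(j)}{\pi_-(j+1)}=\frac{j+1}{j+k+1}\quad(j<j_*),$$
together with the flux balance $(N-j)\pi_+(j)=(j+1)\pi_-(j+1)$. These equations determine $\pi_\pm$.

Both ratios are at most $1-cM/N$ throughout their ranges. For $j-j_*=o(N)$ they equal $1-(\alpha_\pm+o(1))M/N$, where now $\alpha_+=(1-m_I)/v_+$ and $\alpha_-=m_I/v_-$. Flux balance bounds $\pi_-(j+1)$ by $C\pi_+(j)$ above $j_*$, and conversely below $j_*$. It also gives $\pi_-(j+1)/\pi_+(j)\to v_+/v_-$ for $j-j_*=o(N)$. Hence $M(n_E-m_E)$ converges, with all moments, to the density $q_0$ of Lemma 4 with $z_0=0$. Its variance is $\kappa(m_E,m_I)$.

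In setting (H), we start in a stationary state of this dynamics, which does not depend on $A$. For the logistic gain, let $g\to\infty$ at fixed $N$. The transition rates converge to those just considered, so every limit of stationary states has the marginal $\pi_\pm$. A sufficiently large $g=g_N$ gives the same asymptotics. ∎

For equal mean activities, as in the examples of [6], the minimal covariance is
$$c_{EE}\simeq\frac2{M^2},$$
independently of $N$, $p$, $J$ and the activity itself. If $m_I$ may be chosen freely, the minimum of $\kappa$ is $\big(m_E^{2/3}+(1-m_E)^{2/3}\big)^3$. It is reached when $m_I/(1-m_I)=\big(m_E/(1-m_E)\big)^{2/3}$.

### 3.3 The optimal exponent jumps at the critical size

Above $\sqrt N$, inhibition can react before a fluctuation has been amplified. What remains is the update noise accumulated between two inhibitory events.

**Theorem 3.** *Assume (3) and the logistic gain. Constants may depend on $\eta$ and $m$.*

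*(a) For $\eta>0$, every stationary state of an unspecific circuit with $\eta\le\langle n_E\rangle\le1-\eta$ satisfies $r_{EE}\ge c/(NM)$.*

*(b) For $m\in(0,1)$ and $\sqrt N(\log N)^5\le M\le N$, there are threshold circuits whose stationary states are balanced and satisfy*
$$\langle(n_E-m)^2\rangle\le C\,\frac{(\log N)^6}{NM}.$$

*Proof of (a).* We may assume $r_{EE}\le\eta^2/8$. Then $n_E(0)\in[\eta/2,1-\eta/2]$ with probability at least $\frac12$. Let $t=\eta/(16M)$. Condition on such an initial state and on the absence of inhibitory updates in $[0,t]$, an event of probability at least $e^{-1}$.

The excitatory network is then a monotone Markov chain, with semigroup $\mathcal P_s$. In the ordered coupling, a difference at neuron $j$ survives at least until $j$ is updated. Switching $j$ on therefore raises $\mathcal P_sn_E$ by at least $e^{-s}/N$. The quadratic variation of the martingale $(\mathcal P_{t-s}n_E)(n(s))$ gives
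$$\mathrm{Var}\,n_E(t)\ge\frac{e^{-2t}}{N^2}\int_0^t\mathbb E\sum_j|f(h_j)-n_j|\,ds.$$

At each time $s\le t$, Markov's inequality gives $n_E\in[\eta/4,1-\eta/4]$ with probability at least $\frac34$. In that range the sum is at least $cN$. Indeed, it is at least $N|\bar F-n_E|$, which handles large $|u|$ by (P1), and at least $NS$, which handles bounded $|u|$ by (P2). The conditional variance is thus at least $ct/N$, and the law of total variance proves (a).

*Proof of (b).* We combine proportional and integral feedback. The proportional part uses geometrically spaced thresholds, as in [12, 23]. Set
$$\ell=\log N,\qquad\gamma=M/\ell^4,\qquad\delta=\ell\sqrt{\gamma/N},\qquad X=\gamma(n_E-m).$$
The assumptions on $M$ imply
$$\lambda/\gamma\to0,\qquad\delta\to0,\qquad\gamma^{-1/2}=o(\delta),\qquad\gamma\delta\to\infty.$$

*The circuit.* For each $0\le r\le\lceil\log_2(\gamma/\delta)\rceil$, take two relays with set points at $X=\pm2^r\delta$. Their neurons have weight $2^r\delta$. There are $O(\ell)$ relays, so each can have size $2k+1$ with $k\ge cM/\ell$ while using at most $M/2$ neurons in total.

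If all relays were up to date, their total inhibition would be, up to a constant,
$$Q(X)=\sum_r2^r\delta\,\big[H(X-2^r\delta)+H(X+2^r\delta)-1\big].$$
For $|X|\le\gamma$, this function satisfies $XQ(X)\ge0$ and $|X|-\delta\le|Q(X)|\le2|X|$. Let $Q_t$ be the actual relay inhibition, with the same constant removed.

A further $M'=\lfloor M/2\rfloor$ *integrating* neurons have gain $H(n_E-m)$ and weight $\delta/\ell^4$. If $Y'$ of them are active, put $v=\delta(Y'-M'/2)/\ell^4$. Any remaining neurons have weight zero. Choose $\theta$ so that $u=(\lambda/\gamma)X-Q_t-v$.

Let $u_0(n)$ be the value of $u$ at which $\bar F=m$. By (P1), (P2) and (4),
$$|u_0|\le C,\qquad|u_0(n)-u_0(n')|\le C\sqrt{\|n-n'\|_1/N}.$$
Moreover, $\bar F-m$ has the sign of $u-u_0$, and
$$c\min(1,|u-u_0|)\le|\bar F-m|\le|u-u_0|.\tag9$$
Put $w=v+u_0$. Then $|w|\le\gamma\delta$ and $u-u_0=(\lambda/\gamma)X-Q_t-w$.

*A typical event.* From now on we measure time in units of $1/\gamma$, so that the drift of $X$ is $\bar F-m-X/\gamma$. Start in a stationary state. With probability at least $1-e^{-c\ell^2}$, the following hold throughout $[0,N^2]$.

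1. Every relay is reset in every interval of length $1/\ell$.
2. Within every unit interval, the martingale part of $X$ varies by at most $\delta$, $u_0$ by $o(\delta)$, and $w$ by at most $\delta$.
3. If at least $M/5$ integrating neurons are active at an integer time, at least $\ell^4/10$ of them are updated in the next unit interval. The same holds for inactive ones.

These follow from Bernstein's inequality and a union bound. Per unit time, each relay is reset at rate at least $c\ell^3$. The martingale has jumps $\gamma/N$ and variance at most $\gamma/N=\delta^2/\ell^2$. The expected numbers of excitatory and integrating updates are $N/\gamma\ge\ell^4$ and $M'/\gamma\sim\ell^4/2$. The rest of the proof takes place on this event.

*The relay delay is harmless.* Let $\omega(t)$ be the oscillation of $X$ on $[t-1/\ell,t]$, and let $B=|X|+|w|$. By property 1, $Q_t$ lies between the values of $Q$ at the minimum and maximum of $X$ on this interval. With (9) and property 2, this gives
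$$\omega(t)\le\frac3\ell\big[B(t)+\omega(t)+\omega(t-1/\ell)\big]+2\delta.$$
Also $B(t-1/\ell)\le B(t)+\omega(t)+\delta$ and $\omega\le\gamma$. Induction on $j$ yields
$$\omega(t)\le\frac4\ell B(t)+3\delta+2^{-j}\gamma\qquad\text{for }t\ge(j+1)/\ell.$$
Take $j$ of order $\ell$. For $t\ge C$, the bounds on $Q$ then imply
$$u-u_0=-\beta_1X-\beta_2w+O(\delta),\tag{10}$$
with time-dependent coefficients $\beta_1,\beta_2\in[\frac12,3]$.

*The activity follows $-w$.* Let $\psi(w)=-w/12$ for $w\ge0$ and $\psi(w)=-12w$ for $w<0$. Put $\zeta=X-\psi(w)$. If $\zeta\ge0$, then
$$\beta_1X+\beta_2w\ge\zeta/2+|w|/4,\qquad-X/\gamma\le|w|/\gamma=o(\min(1,|w|)).$$
By (9) and (10), there is $C_2$ such that the drift of $X$ is at most $-c\min(1,\zeta)$ whenever $\zeta\ge C_2\delta$. Apart from this drift, $\zeta$ varies by at most $13\delta$ within a unit interval.

If $\zeta<C_2\delta$ somewhere in $[t,t+1]$, it follows that $\zeta(t+1)\le(C_2+13)\delta$. Otherwise $\zeta\ge\zeta(t+1)-13\delta$ throughout the interval, and
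$$\zeta(t+1)\le\zeta(t)-c\min\big(1,\zeta(t+1)-13\delta\big)+13\delta.$$
For large $C_3$, both cases give $\zeta(t+1)\le\max(C_3\delta,\zeta(t)-\delta)$.

Since $|\zeta|\le C\gamma$ and $\gamma/\delta\le N$, we get $X\le\psi(w)+C_3\delta$ for $t\ge CN$. The mirrored argument gives $X\ge-\psi(-w)-C_3\delta$. From then on,
$$|X|\le12|w|+C_3\delta,\qquad Xw<0\ \text{ whenever }|w|>12C_3\delta.\tag{11}$$

*The integrating neurons remove $w$.* Suppose $w\ge(12C_3+2)\delta$ at a later integer time. By property 2 and (11), $X<0$ during the next unit interval, so every update of an integrating neuron yields $0$. Since $v=w-u_0\ge-C$ and $\ell^4/\delta=o(M)$, at least $M/5$ of these neurons are active at its start. By properties 2 and 3, $w$ decreases by an amount between $\delta/20$ and $\delta$. Negative $w$ is treated in the same way.

After at most $20\gamma$ further steps, $|w|\le C\delta$ at all integer times. At time $N^2$, (10) and (11) therefore give $|X|\le C\delta$ and $|u|\le C$.

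Outside the typical event, $|u|$ is at most polynomial in $N$. By stationarity, $\langle u^2\rangle\le C$ and
$$\langle(n_E-m)^2\rangle\le C\delta^2/\gamma^2=C\ell^6/(NM).\qquad∎$$

Theorems 2 and 3 together determine the optimal exponent. For the logistic gain, $M=\lfloor N^\nu\rfloor$, and unspecific circuits whose mean excitatory activity tends to a given $m\in(0,1)$, the smallest achievable stationary variance is
$$r_{EE}=\begin{cases}N^{-2\nu+o(1)},&0<\nu<\tfrac12,\\[2pt]N^{-1-\nu+o(1)},&\tfrac12<\nu\le1.\end{cases}$$
As $\nu$ crosses $\frac12$, the exponent jumps from $1$ to $\frac32$.

## 4 Discussion

The linear theory of correlations describes negative feedback by its effective strength. Our results show that the number of neurons carrying the feedback sets a separate limit, which stronger synapses cannot overcome. Recurrent excitation amplifies a deviation at a rate of order $\sqrt N\langle S\rangle$, whereas the inhibitory population makes $M$ binary decisions per unit time. Balance is possible when the second rate is at least of the order of the first.

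The proof of Theorem 1(a) uses only the total update rate of the controlling neurons. For faster inhibitory neurons, $M$ is replaced by $M\tau_E/\tau_I$, where $\tau_E$ and $\tau_I$ are the mean update intervals. The bound also holds in the presence of an external population that receives no feedback, such as the one in [6], because one can condition on its trajectory in Lemma 2.

The constructions establish what is possible and are not meant as descriptions of cortex. They use noiseless inhibitory neurons, complete connectivity within pools and between the populations, no delays, and weights outside the $N^{-1/2}$ scaling. They control the covariance of excitatory pairs, and we do not claim $c_{II}=O(1/N)$. Above the critical size we prove that the inputs stay bounded, but not that their correlations vanish. The covariance bounds require unspecific inhibition, although the impossibility of balance for the logistic gain does not.

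Two questions remain open. One is the optimal variance in the window $\sqrt N\lesssim M\lesssim\sqrt N(\log N)^5$, across which it falls by almost a factor $\sqrt N$. The other is how many inhibitory neurons are needed if their connections, too, must be drawn at random with probability $p<1$.
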